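\documentclass[runningheads]{llncs}
\usepackage{cite}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{hyperref}

\begin{document}

\title{Population Monotonic Approximate Core Allocations for Edge Cover Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Population Monotonic Allocations for Edge Cover Games}
\institute{}
\maketitle

\begin{abstract}
We ask how much of the cost of an edge cover game can be recovered by approximate core allocations if no player's share may increase when the coalition grows.
Over all graphs the answer is known to be $\frac12$.
For a fixed graph $G$, let $\beta(G)$ be the best ratio that can be guaranteed for all non-negative edge weights.
Let $\tau$ be the larger of $1$ and the maximum edge-to-vertex ratio of a triangle-free subgraph of $G$.
We prove that
\[
\frac{\tau+1}{2\tau+1}\le\beta(G)\le\frac{\tau}{2\tau-1}.
\]
The lower bound is attained and the upper bound is asymptotically attained.
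We deduce that the best guarantee is exactly $\frac23$ on forests, $\frac58$ on outerplanar graphs, $\frac35$ on planar graphs and $\frac{k+1}{2k+1}$ on graphs of treewidth at most $k$.
Allocations meeting the lower bound can be computed in polynomial time on these classes and whenever $\tau\ge2$.
For triangle-free graphs we determine $\beta(G)$ exactly by a linear program of polynomial size, while in general computing $\beta(G)$ is NP-hard.
\keywords{Edge cover game \and approximate core \and population monotonicity \and cross-monotonic cost sharing \and graph density.}
\end{abstract}

\section{Introduction}\label{sec:intro}

Cooperative game theory asks how a group of players should divide the cost of a joint project.
An allocation lies in the core if it recovers the whole cost and charges no coalition more than that coalition would pay alone.
Since the core may be empty, one often settles for the approximate core~\cite{FK93}, in which only a fraction of the cost has to be recovered.

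When the set of participants can change, an allocation is needed for every coalition, and it is natural to require that newcomers never raise the share of a player who is already present.
Such a family of allocations is called population monotonic~\cite{Spr90}, or cross-monotonic.
It also yields a group-strategyproof mechanism with the same cost recovery~\cite{MS01}.

In an edge cover game~\cite{DIN99} the players are the vertices of a weighted graph, and a coalition pays for a cheapest set of edges covering its members.
Lu, Xiao and Fang~\cite{LXF23} showed that the $\frac34$-core is never empty, and that the ratio improves to $\frac{\ell}{\ell+1}$ when the shortest odd cycle has length $\ell$.
Their guarantee depends on the graph but not on the weights.

Less is known under population monotonicity.
Immorlica, Mahdian and Mirrokni~\cite{IMM08} proved that no ratio above $\frac12$ is possible on large complete bipartite graphs.
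The ratio $\frac12$ is reached by charging each vertex half the weight of its cheapest edge, and the schemes for more general covering games~\cite{LSWL10,ADWS23} guarantee no more than this for edge covers.
Immorlica and Pountourakis~\cite{IP12} obtained a budget-balanced group-strategyproof mechanism for edge covers by giving up population monotonicity.
Xiao and Fang~\cite{XF21} settled the case of ratio $1$ for the closely related matching games, where every component has to be a double-star.
The examples of~\cite{IMM08} have no odd cycles, so the parameter of~\cite{LXF23} cannot govern population monotonic allocations.
Which parameter does?
We are not aware of earlier work on this question.

In this work we show that the answer is the density of triangle-free subgraphs.
Let $\beta(G)$ be the best population monotonic ratio that can be guaranteed on $G$ for all non-negative weights.
Let $\tau(G)$ be the maximum edge-to-vertex ratio of a triangle-free subgraph, or $1$ if this is larger, and put $g(t)=\frac{t+1}{2t+1}$.
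We prove that every graph satisfies
\[
g(\tau(G))\le\beta(G)\le g(\tau(G)-1).
\]
The lower bound gives the exact guarantee for every class of graphs that is closed under attaching pendant vertices.
For instance, it gives $\frac35$ for planar graphs.
Triangles are the worst case for the guarantee of~\cite{LXF23}, but here the obstructions are triangle-free: the ratio $\frac35$ cannot be improved even for bipartite planar graphs, where the core is always non-empty.
We also compute the ratio $\beta(G)$ exactly for triangle-free graphs, and show that computing it is NP-hard in general.

Our upper bounds refine the star coalitions of~\cite{IMM08}.
Our schemes use dual feasibility and decompositions into stars, as in~\cite{LXF23}.
The main new step is to orient the graph separately at every weight level, and to find for each coalition a single matching that pays for all levels at once.

The paper proceeds as follows.
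Section~\ref{sec:pre} fixes the notation.
Section~\ref{sec:main} contains the results and their proofs.
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}

All graphs are finite and simple.
We write $N(v)$ or $N_G(v)$ for the set of neighbors of $v$, and $a(X)=\sum_{i\in X}a_i$ for a vector $a$.
The symbol $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise.

Let $G=(V,E)$ be a graph without isolated vertices and let $w\in\mathbb{R}_+^E$.
The \emph{edge cover game} on $(G,w)$ has player set $V$.
The cost $c(S)$ of $S\subseteq V$ is the minimum weight of a set of edges that meets every vertex of $S$.
As in the formal definition of~\cite{LXF23}, these edges may leave $S$.

For $0\le\alpha\le1$, an \emph{$\alpha$-approximate population monotonic allocation scheme}, or \emph{$\alpha$-PMAS}, assigns to every coalition $S$ a vector $\xi(S)\in\mathbb{R}_+^S$ such that
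\begin{equation}\label{eq:pmas}
\begin{split}
&\alpha c(S)\le\sum\nolimits_{v\in S}\xi_v(S)\le c(S)\quad\text{for all } S\subseteq V,\\
&\xi_v(S)\le\xi_v(T)\quad\text{for all } v\in T\subseteq S\subseteq V.
\end{split}
\end{equation}
These conditions give $\sum_{v\in T}\xi_v(S)\le c(T)$ for all $T\subseteq S$.
Thus $\xi(S)$ lies in the $\alpha$-core of the game restricted to $S$.
We denote by $\beta(G)$ the largest $\alpha$ such that an $\alpha$-PMAS exists for every $w\in\mathbb{R}_+^E$.
In algorithmic statements the weights are rational, and \emph{computing} a scheme means computing a description from which each share can be evaluated in polynomial time.

The function $g(t)=\frac{t+1}{2t+1}$ decreases from $g(0)=1$ to $g(\infty)=\frac12$.
The \emph{density} of a non-empty graph $F$ is $|E(F)|/|V(F)|$.
We let $\tau(G)$ be the larger of $1$ and the maximum density of a triangle-free subgraph of $G$.
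Subgraphs need not be induced.

A \emph{fractional orientation} of a graph assigns to every edge $uv$ two numbers $\theta_{uv},\theta_{vu}\ge0$ with $\theta_{uv}+\theta_{vu}=1$.
We put $\theta_{uv}=0$ if $uv$ is not an edge.
For a graph $G$ without isolated vertices, let $\lambda(G)$ be the smallest $t\ge0$ for which some fractional orientation satisfies
\begin{equation}\label{eq:lambda}
\sum_{u\in N(v)\setminus\{z\}}\theta_{uv}\le t\qquad\text{for all } v\in V \text{ and } z\in N(v).
\end{equation}
This is the value of a linear program of polynomial size.

\section{The population monotonic ratio of edge cover games}\label{sec:main}

This section has five parts.
Subsection~\ref{sec:rebate} describes the form of our schemes and reduces their analysis to an inequality about matchings.
Subsection~\ref{sec:orient} constructs the orientations on which the schemes are based.
Subsection~\ref{sec:total} proves the matching inequality.
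Subsection~\ref{sec:char} adds the upper bound and derives the main theorem.
Subsection~\ref{sec:exact} treats the exact value of $\beta(G)$.

\subsection{Constructing schemes from rebates}\label{sec:rebate}

Fix $(G,w)$ and $t\ge0$.
Let $\mu_v$ be the minimum weight of an edge at $v$.
For $e=uv$ define
\[
s_e=\mu_u+\mu_v-w_e,\qquad r_e=(t+1)s_e-tw_e=(t+1)(\mu_u+\mu_v)-(2t+1)w_e.
\]
Since $w_e\ge\max\{\mu_u,\mu_v\}$ and $r_e=s_e-t(w_e-s_e)$, we have
\begin{equation}\label{eq:chain}
r_e\le s_e\le\mu_u\le w_e\qquad\text{for each end $u$ of $e$.}
\end{equation}
Let $H$ be the spanning subgraph of $G$ formed by the edges with $r_e>0$.

If every vertex $u$ paid $g(t)\mu_u$, then exactly the edges of $H$ would be overcharged.
We repair this with rebates.
A \emph{split} consists of numbers $d_{uv},d_{vu}\ge0$ with $d_{uv}+d_{vu}=r_{uv}$ for every edge $uv$ of $H$.
For $u\in S$ put
\begin{equation}\label{eq:scheme}
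R_u(S)=\max_{v\in S\cap N_H(u)}d_{uv},\qquad \xi_u(S)=\frac{(t+1)\mu_u-R_u(S)}{2t+1},
\end{equation}
where the maximum over the empty set is $0$.

\begin{lemma}\label{lem:rebate}
Suppose that for every $S\subseteq V$ there is a matching $M$ of $H[S]$ with
\begin{equation}\label{eq:goal}
\sum_{u\in S}R_u(S)\le(t+1)\,s(M).
\end{equation}
Then~\eqref{eq:scheme} defines a $g(t)$-PMAS.
\end{lemma}

\begin{proof}
The rebate $R_u(S)$ does not decrease when $S$ grows, so the scheme is population monotonic.
By~\eqref{eq:chain}, $0\le\xi_u(S)\le\mu_u$.
Extend $\xi(S)$ by zero outside $S$.
We claim that $\xi_u(S)+\xi_v(S)\le w_{uv}$ for every edge $uv$.
If one end is outside $S$, this follows from~\eqref{eq:chain}.
Otherwise $R_u(S)+R_v(S)\ge r_{uv}$, whether or not $uv$ is an edge of $H$, and the claim follows from the second expression for $r_{uv}$.
Summing over a cheapest cover of $S$ gives $\sum_{u\in S}\xi_u(S)\le c(S)$.

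The matching $M$ and a cheapest edge at each unmatched vertex of $S$ together cover $S$.
Hence $c(S)\le\mu(S)-s(M)$.
By~\eqref{eq:goal}, the shares add up to at least $g(t)(\mu(S)-s(M))\ge g(t)c(S)$.
\qed
\end{proof}

The following digraph will be used to verify~\eqref{eq:goal}.
Isolated vertices of $H[S]$ receive no rebate, and we ignore them.
Every other $u\in S$ chooses a \emph{parent} $p(u)\in S\cap N_H(u)$ with $R_u(S)=d_{u,p(u)}$, and $u$ is called a \emph{child} of $p(u)$.
The arcs $u\to p(u)$ form the \emph{parent digraph} $D$.
Every vertex of $D$ has out-degree one.
So each weak component of $D$ consists of one directed cycle, of length at least two, with in-trees attached to it.

\subsection{Computing admissible orientations}\label{sec:orient}

Let $t\ge1$.
We call a fractional orientation $\theta$ of a graph $F$ \emph{$t$-admissible} if the following conditions hold.
\begin{enumerate}[({A}1)]
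\item $\sum_{u\in I}\theta_{uv}\le t$ for every vertex $v$ and every independent set $I\subseteq N_F(v)$.
\item If $t<2$, then $\sum_{i=1}^k\theta_{v_iv_{i+1}}\le k-1$ for every cycle $v_1v_2\ldots v_k$ of $F$, traversed in either direction, with $v_{k+1}=v_1$.
\end{enumerate}

The link between orientations and density is classical~\cite{Hak65}, and we use the level-set argument of Charikar~\cite{Cha00}.
The next proof combines it with independent sets of later neighbors in a vertex ordering.
Such sets were used by R\"odl~\cite{Rod77} to find triangle-free subgraphs, and they define the inductive independence number~\cite{YB12}.

\begin{lemma}\label{lem:orient}
If $\tau(F)\le t$, then $F$ has a $t$-admissible orientation.
\end{lemma}

\begin{proof}
For a linear order $\sigma$ of $V(F)$, let $k_v(\sigma)$ be the maximum size of an independent set of neighbors of $v$ that come after $v$.
Let $y$ be a probability vector on $V(F)$, and let $\sigma$ list the vertices by non-decreasing $y_v$.
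For $h\ge0$, the set $U_h=\{v:y_v>h\}$ is a final segment of $\sigma$.
Join every $v\in U_h$ to an independent set of $k_v(\sigma)$ later neighbors.
The resulting subgraph on $U_h$ is triangle-free, because the first vertex of a triangle would be joined to two adjacent later vertices.
Therefore $\sum_{v\in U_h}k_v(\sigma)\le t|U_h|$.
Integrating over $h$ gives $\sum_v y_vk_v(\sigma)\le t$.

By the minimax theorem, there is a random order $\sigma$ with $\mathbb{E}\,k_v(\sigma)\le t$ for every $v$.
For each edge $uv$, let $\theta_{uv}$ be the probability that $u$ comes after $v$.
An independent set $I\subseteq N_F(v)$ has at most $k_v(\sigma)$ members after $v$, which gives (A1).
In no order does $v_i$ come after $v_{i+1}$ for all $i$ along a cycle, which gives (A2).
\qed
\end{proof}

Checking (A1) is a maximum weight independent set problem.
To obtain an algorithm, we show that $\tau(F)$ also controls the linear relaxation of this problem.

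\begin{lemma}\label{lem:compute}
There is a polynomial-time algorithm which, given $F$ and a rational $t\ge2$, either returns a $t$-admissible orientation of $F$ or fails.
It does not fail if $\tau(F)\le t$.
\end{lemma}

\begin{proof}
Let $Q_v$ be the polytope of all $x\in[0,1]^{N_F(v)}$ with $x_u+x_{u'}\le1$ whenever $u$ and $u'$ are adjacent.
We look for a fractional orientation with
\begin{equation}\label{eq:relax}
\sum_{u\in N_F(v)}\theta_{uv}x_u\le t\qquad\text{for all } v\in V(F) \text{ and } x\in Q_v.
\end{equation}
These inequalities imply (A1), and (A2) is void.
They can be separated by linear programming, so the system can be solved in polynomial time~\cite{GLS88}.

Suppose that $\tau(F)\le t$ and the system has no solution.
By the minimax theorem and the convexity of the sets $Q_v$, there are a probability vector $y$ and points $x^v\in Q_v$ such that every fractional orientation satisfies $\sum_vy_v\sum_u\theta_{uv}x^v_u>t$.
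For $e=uv$ put
\[
a_e=\min\{y_vx^v_u,\;y_ux^u_v\},\qquad m_e=\min\{y_u,y_v\}.
\]
Minimizing over $\theta$ gives $\sum_ea_e>t$.
Moreover, $a_e\le m_e$, and $a_e+a_f\le y_v$ whenever $e$ and $f$ are two sides of a triangle that meet at $v$.

For $h\ge0$ let $U_h=\{v:y_v>h\}$, and define two sets of edges inside $U_h$ by
\[
A_h=\{e:h<\min\{m_e,2a_e\}\},\qquad B_h=\{e:2(m_e-a_e)<h<m_e\}.
\]
Then $B_h\subseteq A_h$, and
\begin{equation}\label{eq:levels}
\int_0^\infty\bigl([e\in A_h]+[e\in B_h]\bigr)\,dh=\min\{m_e,2a_e\}+\max\{0,2a_e-m_e\}=2a_e.
\end{equation}

No triangle of $A_h$ contains an edge $e\in B_h$.
Indeed, let $v$ be an end of $e$ with $y_v=m_e$, and let $f$ be the other side of the triangle at $v$.
Then $2a_f\le2(m_e-a_e)<h$, so $f\notin A_h$.
Now add to $B_h$ a bipartite subgraph containing at least half of the edges of $A_h\setminus B_h$.
The result is a triangle-free subgraph on $U_h$ with at least $\frac12(|A_h|+|B_h|)$ edges.
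Hence $|A_h|+|B_h|\le2t|U_h|$.
Integrating and using~\eqref{eq:levels}, we get $\sum_ea_e\le t$, a contradiction.
\qed
\end{proof}

\subsection{Bounding the total rebate}\label{sec:total}

Let $t\ge1$.
For $h\ge0$, let $H_h$ be the spanning subgraph of $H$ formed by the edges with $r_e>h$.
There are at most $|E|+1$ distinct graphs of this form.
We use one orientation for each of them.

\begin{lemma}\label{lem:total}
Suppose that $\theta^h$ is a $t$-admissible orientation of $H_h$ for every $h\ge0$.
Then $d_{uv}=\int_0^\infty\theta^h_{uv}\,dh$ is a split, and~\eqref{eq:scheme} defines a $g(t)$-PMAS.
\end{lemma}

\begin{proof}
For every edge $uv$ of $H$ we have $\theta^h_{uv}+\theta^h_{vu}=[h<r_{uv}]$, so $d$ is a split.
Fix $S$ and its parent digraph $D$.
For a vertex $u$ of $D$ and an edge $e$ of $H$, put
\[
f_u(h)=\theta^h_{u,p(u)},\qquad b_e(h)=[h<r_e]+t\,[h<w_e].
\]
The integral of $f_u$ over $h\ge0$ is $R_u(S)$, and that of $b_e$ is $r_e+tw_e=(t+1)s_e$.
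We say that a set $M$ of edges \emph{pays for} a vertex set $X$ at level $h$ if $\sum_{u\in X}f_u(h)\le\sum_{e\in M}b_e(h)$.
By Lemma~\ref{lem:rebate}, it suffices to find one matching of $H[S]$ that pays for $V(D)$ at every level.
By~\eqref{eq:chain},
\begin{equation}\label{eq:active}
f_u(h)\le[h<r_{u,p(u)}]\le[h<w_e]\qquad\text{for every edge $e$ at $u$.}
\end{equation}

We use two kinds of vertex sets.
A \emph{pair} consists of two vertices that have the same parent and are adjacent in $H$.
A \emph{star} consists of a vertex $v$ and a non-empty set $L$ of its children.
The star is \emph{proper} if $L$ is independent in $H$.

\smallskip\noindent\emph{Claim 1. The edge $e=uu'$ pays for the pair $\{u,u'\}$ at every level.}

If $h<r_e$, then $f_u(h)+f_{u'}(h)\le2\le t+1=b_e(h)$.
If $r_e\le h<w_e$, then $u$ and $u'$ are not adjacent in $H_h$.
So (A1) at their common parent gives $f_u(h)+f_{u'}(h)\le t=b_e(h)$.
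If $h\ge w_e$, both terms vanish by~\eqref{eq:active}.

\smallskip\noindent\emph{Claim 2. Let $\{v\}\cup L$ be a star, and let $e$ be an edge from $v$ to $L$ with maximum $r_e$.
Then $e$ pays for the star at every level $h$ for which $L\cap N_{H_h}(v)$ is independent in $H_h$.
In particular, $e$ pays for a proper star at every level.}

If $h<r_e$, then $f_v(h)\le1$, and the vertices of $L$ contribute at most $t$ by (A1).
If $r_e\le h<w_e$, then only $v$ contributes, and $f_v(h)\le1\le t$.
If $h\ge w_e$, then $f_v(h)=0$ as well.

\smallskip\noindent\emph{Claim 3. The vertices of an in-tree contained in $D$, with root $z$, can be partitioned into pairs, proper stars and a set $\{z\}\cup I$.
Here $I$ is a possibly empty set of children of $z$ that is independent in $H$.}

Apply induction to the subtree at each child $u$ of $z$.
The part containing $u$ is either a proper star or $\{u\}$.
From the children of the second kind, remove pairs as long as possible, and let $I$ consist of those that remain.

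\smallskip
Now consider a component of $D$ with cycle $v_1\to\cdots\to v_k\to v_1$, where indices are taken modulo $k$.
Deleting the arcs of the cycle leaves an in-tree rooted at each $v_i$.
Apply Claim~3 to these trees, and pay for the resulting pairs and proper stars by Claims~1 and~2.
It remains to pay for
\[
K=\bigcup_{i=1}^k\bigl(\{v_i\}\cup I_i\bigr)
\]
with a matching inside $K$.
Here $I_i$ is an independent set of children of $v_i$ that are not on the cycle.

For any $i$, the set $K\setminus(\{v_i\}\cup I_i)$ spans an in-tree with root $v_{i-1}$.
Apply Claim~3 to this tree.
The part containing $v_{i-1}$ is either a proper star or $\{v_{i-1}\}$, and in the latter case we merge it with $\{v_i\}\cup I_i$.
This gives a partition $\mathcal{P}_i$ of $K$ into pairs, proper stars and one further set
\[
X_i=\{v_i\}\cup L_i,\qquad\text{where } L_i=I_i \text{ or } L_i=I_i\cup\{v_{i-1}\}.
\]
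We distinguish two cases.

\smallskip\noindent\emph{Case 1. For some $i$, either $|I_i|\ge2$, or $I_i$ consists of one vertex that is not adjacent to $v_{i-1}$ in $H$.}

If $L_i$ is independent, then $X_i$ is a proper star.
Otherwise $v_{i-1}\in L_i$ forms a pair with a vertex of $I_i$, and $|I_i|\ge2$.
Removing this pair from $X_i$ leaves a proper star.
In both situations Claims~1 and~2 give the required matching.

\smallskip\noindent\emph{Case 2. Every non-empty $I_i$ consists of one vertex $u_i$, and $u_iv_{i-1}$ is an edge of $H$.}

Let $J$ consist of the edges of the cycle and the sides of the triangles $v_{i-1}u_iv_i$.
Each vertex has at most two children in $K$, and if it has two then they are adjacent.
So every pair and every proper star in $K$ consists of the two ends of an edge of $J$.
Let $e^*$ be an edge of $J$ with minimum value $r^*=r_{e^*}$.
We choose $i$ and pay for $X_i$ at all levels $h\ge r^*$ as follows.
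\begin{itemize}
\item If $e^*$ is a side of a triangle $v_{i-1}u_iv_i$, take this $i$.
Then $X_i$ is a star contained in this triangle.
For $h\ge r^*$ the triangle is not contained in $H_h$, so Claim~2 applies.
\item Otherwise, take $i$ with $e^*=v_iv_{i+1}$.
Then $f_{v_i}(h)=0$ for $h\ge r^*$.
If $L_i$ is empty, no edge is needed.
If $|L_i|=1$, then $X_i$ is a proper star.
If $|L_i|=2$, then $L_i$ is a pair.
\end{itemize}
Adding the edges of the other parts of $\mathcal{P}_i$, we obtain a matching $M\subseteq J$ that pays for $K$ at all levels $h\ge r^*$.
It misses at most one vertex of $K$, so $|K|\le2|M|+1$ and $M\ne\emptyset$.

Finally, let $h<r^*$.
Then every edge of $J$ lies in $H_h$, and $b_e(h)=t+1$ for all $e\in M$.
If $t\ge2$, then
\[
\sum_{u\in K}f_u(h)\le|K|\le3|M|\le(t+1)|M|.
\]
If $t<2$, then $\sum_{j=1}^kf_{v_j}(h)\le k-1$.
This follows from (A2) when $k\ge3$, and from $\theta^h_{v_1v_2}+\theta^h_{v_2v_1}=1$ when $k=2$.
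Therefore
\[
\sum_{u\in K}f_u(h)\le|K|-1\le2|M|\le(t+1)|M|.
\]
Thus $M$ pays for $K$ at every level.

The edges selected for different parts lie inside disjoint vertex sets.
So together they form a matching that pays for $V(D)$ at every level.
\qed
\end{proof}

\subsection{Characterizing the ratio with triangle-free density}\label{sec:char}

We next show that any scheme gives rise to an orientation.
The coalitions in the proof are stars, as in the argument of~\cite{IMM08} for complete bipartite graphs.

\begin{lemma}\label{lem:upper}
Let $F$ be a non-empty triangle-free subgraph of $G$ without isolated vertices.
Give weight $1$ to the edges of $F$ and weight $2$ to all other edges.
If this game has an $\alpha$-PMAS, then $\alpha\le g(\lambda(F))$.
\end{lemma}

\begin{proof}
Let $\xi$ be an $\alpha$-PMAS.
We may assume that $\alpha>\frac12$, so $\alpha=g(t)$ for some $t\ge0$.
For each edge $uv$ of $F$ put
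\[
\eta_{uv}=t+1-(2t+1)\,\xi_u(\{u,v\}).
\]
Since $c(\{u,v\})\le1$, we have $\eta_{uv}+\eta_{vu}\ge1$.

Let $z\in T\subseteq N_F(v)$.
No edge of $F$ has both ends in $T$, so $c(T\cup\{v\})\ge|T|$.
By~\eqref{eq:pmas},
\[
g(t)|T|\le\xi_v(\{v,z\})+\sum_{u\in T}\xi_u(\{u,v\}).
\]
Multiplying by $2t+1$ gives $\eta_{vz}+\sum_{u\in T}\eta_{uv}\le t+1$.
Since $\eta_{vz}+\eta_{zv}\ge1$, it follows that $\sum_{u\in T\setminus\{z\}}\eta_{uv}\le t$.

Let $T$ consist of $z$ and all $u\in N_F(v)$ with $\eta_{uv}>0$.
We see that the numbers $\eta^+_{uv}=\max\{0,\eta_{uv}\}$ satisfy the inequalities~\eqref{eq:lambda} for $F$.
So does the fractional orientation $\theta_{uv}=\eta^+_{uv}/(\eta^+_{uv}+\eta^+_{vu})\le\eta^+_{uv}$.
Hence $\lambda(F)\le t$, and $\alpha=g(t)\le g(\lambda(F))$.
\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a graph without isolated vertices, and let $\tau=\tau(G)$.
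Then
\[
\frac{\tau+1}{2\tau+1}\le\beta(G)\le\frac{\tau}{2\tau-1}.
\]
Moreover, for any rational weights, a $g(\max\{2,\tau\})$-PMAS can be computed in polynomial time without knowing $\tau$.
\end{theorem}

\begin{proof}
Take $t=\tau$ and any weights.
Every $H_h$ is a subgraph of $G$, so it has a $t$-admissible orientation by Lemma~\ref{lem:orient}.
Lemma~\ref{lem:total} gives $\beta(G)\ge g(\tau)$.

The upper bound is $g(\tau-1)$, and it is trivial if $\tau=1$.
Otherwise let $F$ be a triangle-free subgraph of density $\tau$.
By maximality, $F$ has no isolated vertices.
An optimal solution to~\eqref{eq:lambda} for $F$ satisfies $\sum_u\theta_{uv}\le\lambda(F)+1$ at every vertex $v$.
Summing over $v$ gives $\lambda(F)\ge\tau-1$, and Lemma~\ref{lem:upper} applies.

For the algorithm, consider all fractions $t=a/b\ge2$ with integers $1\le a\le2|E|$ and $1\le b\le|V|$.
For each of them, run the algorithm of Lemma~\ref{lem:compute} on the distinct graphs $H_h$ defined by $t$.
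One of the candidates is $\max\{2,\tau\}$, and for it no run fails.
Take the smallest candidate for which no run fails, and return the split of Lemma~\ref{lem:total}.
The shares are then given by~\eqref{eq:scheme}.
\qed
\end{proof}

Let $G^+$ be obtained from $G$ by attaching one new pendant vertex to every vertex.
This operation makes the lower bound tight.

\begin{theorem}\label{thm:class}
If $G$ contains a cycle of length at least four, then $\tau(G^+)=\tau(G)$ and $\beta(G^+)=g(\tau(G))$.
Moreover, let $\mathcal{G}$ be a non-empty class of graphs without isolated vertices such that $G\in\mathcal{G}$ implies $G^+\in\mathcal{G}$.
Then
\[
\inf_{G\in\mathcal{G}}\beta(G)=g\Bigl(\sup_{G\in\mathcal{G}}\tau(G)\Bigr).
\]
\end{theorem}

\begin{proof}
A pendant vertex adds at most one edge to a subgraph, and $\tau(G)\ge1$.
Hence $\tau(G^+)=\tau(G)$, and $\beta(G^+)\ge g(\tau(G))$ by Theorem~\ref{thm:main}.

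Let $F$ be a non-empty triangle-free subgraph of $G$.
Then $F^+$ is a triangle-free subgraph of $G^+$ without isolated vertices.
Apply~\eqref{eq:lambda} to $F^+$ at $v\in V(F)$, with $z$ the new neighbor of $v$.
This gives $\sum_{u\in N_F(v)}\theta_{uv}\le\lambda(F^+)$.
Summing over $v\in V(F)$ and using Lemma~\ref{lem:upper}, we obtain
\begin{equation}\label{eq:corona}
\beta(G^+)\le g\bigl(|E(F)|/|V(F)|\bigr).
\end{equation}

A cycle of length at least four is triangle-free and has density $1$.
If $G$ contains one, then some $F$ has density exactly $\tau(G)$, which proves the first statement.
The members of $\mathcal{G}$ contain arbitrarily large trees, whose densities tend to $1$.
So $\sup_{G\in\mathcal{G}}\tau(G)$ equals the supremum of the densities of their triangle-free subgraphs.
The second statement now follows from~\eqref{eq:corona} and Theorem~\ref{thm:main}.
\qed
\end{proof}

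\begin{corollary}\label{cor:classes}
The largest ratio that a population monotonic scheme can guarantee for all non-negative weights on all graphs of a class is
\begin{itemize}
\item $\frac23$ for forests,
\item $\frac58$ for outerplanar graphs,
\item $\frac35$ for planar graphs, and
\item $\frac{k+1}{2k+1}$ for graphs of treewidth at most $k$, and for $k$-degenerate graphs, where $k\ge1$.
\end{itemize}
The values are the same for the bipartite members of each class.
In each case a scheme with the stated ratio can be computed in polynomial time.
\end{corollary}

\begin{proof}
All these classes are closed under $G\mapsto G^+$.
Their triangle-free members have density less than $1$, $\frac32$, $2$ and $k$, respectively.
These bounds are approached by paths, by $2\times N$ grids, by $K_{2,N}$ and by $K_{k,N}$, all of which are bipartite.
Theorem~\ref{thm:class} gives the values.

Theorem~\ref{thm:main} provides the algorithm for planar graphs and for $k\ge2$.
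The remaining classes consist of outerplanar graphs, in which every neighborhood induces a forest.
There (A1) can be separated by finding a maximum weight independent set in a forest.
Condition (A2) can be separated by finding a shortest directed cycle for the non-negative lengths $1-\theta_{uv}$.
So the orientations of Lemma~\ref{lem:orient} can be found in polynomial time~\cite{GLS88}, and Lemma~\ref{lem:total} applies.
\qed
\end{proof}

\subsection{Computing the exact ratio}\label{sec:exact}

For triangle-free graphs the bound of Lemma~\ref{lem:upper} is exact.
We need the following description of the matching polytope.

\begin{lemma}[Edmonds, Pulleyblank; see~{\cite[Chapter 25]{Sch03}}]\label{lem:polytope}
A non-negative vector $x$ on the edges of a graph is a convex combination of incidence vectors of matchings if and only if the following hold.
The edges at each vertex have total value at most $1$.
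The edges inside $U$ have total value at most $\frac12(|U|-1)$ for every vertex set $U$ that induces a $2$-connected factor-critical subgraph.
\end{lemma}

If every component of the graph has at most one cycle, the second condition concerns only its odd cycles.

\begin{theorem}\label{thm:exact}
For every graph $G$ without isolated vertices and all non-negative weights, a $g(\lambda(G))$-PMAS exists.
For rational weights it can be computed in polynomial time.
If $G$ is triangle-free, then $\beta(G)=g(\lambda(G))$, and unit weights are a worst case.
\end{theorem}

\begin{proof}
Let $t=\lambda(G)$.
Among the fractional orientations satisfying~\eqref{eq:lambda}, choose $\theta$ with minimum sum of squares.
This is a convex quadratic program, and it can be solved in polynomial time~\cite{KTK80}.

We first show that every cycle $v_1\ldots v_k$ of $G$, traversed in either direction, satisfies
\begin{equation}\label{eq:cycle}
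\sum_{i=1}^k\theta_{v_iv_{i+1}}\le(t+1)\,\frac{k-1}{2}.
\end{equation}
Condition~\eqref{eq:lambda} says that $\sum_{u\in N(v)}\theta_{uv}-\min_{u\in N(v)}\theta_{uv}\le t$ for every $v$.
Suppose that $\theta_{v_{i-1}v_i}>\theta_{v_{i+1}v_i}$ for all $i$.
Decrease all forward values on the cycle by a small $\varepsilon>0$, and increase all backward values by $\varepsilon$.
At each vertex the sum is unchanged and the minimum does not decrease.
But the sum of squares decreases, a contradiction.

Hence $\theta_{v_{i-1}v_i}+\theta_{v_iv_{i+1}}\le1$ for some $i$.
Each of the other $k-2$ terms in~\eqref{eq:cycle} is at most $m=\min\{1,t\}$.
This follows from~\eqref{eq:lambda}, because every vertex of the cycle has at least two neighbors.
Since $1+m\le t+1$ and $m\le\frac{t+1}{2}$, the total is at most
\[
(1+m)+(k-3)m\le(t+1)\,\frac{k-1}{2}.
\]
This proves~\eqref{eq:cycle}.

Now use the split $d_{uv}=\theta_{uv}r_{uv}$, and fix $S$ and its parent digraph $D$.
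For each edge $uv$ of the simple graph underlying $D$, put
\[
x_{uv}=\theta_{uv}\,[p(u)=v]+\theta_{vu}\,[p(v)=u].
\]
By~\eqref{eq:chain}, $\sum_{u\in S}R_u(S)\le\sum_ex_es_e$.
At a vertex $v$, the edge to $p(v)$ has value at most $1$.
The other edges at $v$ have total value at most $t$, by~\eqref{eq:lambda} with $z=p(v)$.
Each component has at most one cycle.
This cycle is directed in $D$, so its total value is bounded by~\eqref{eq:cycle}.
By Lemma~\ref{lem:polytope}, $x/(t+1)$ is a convex combination of matchings.
One of these matchings satisfies~\eqref{eq:goal}, and Lemma~\ref{lem:rebate} gives a $g(t)$-PMAS.

The last statement follows from Lemma~\ref{lem:upper} with $F=G$.
\qed
\end{proof}

Theorem~\ref{thm:exact} shows that the upper bound in Theorem~\ref{thm:main} is asymptotically attained.
Directing all edges of $K_{k,N}$ towards the side of size $N$ gives $\lambda(K_{k,N})\le k-1$, while $\tau(K_{k,N})\to k$ as $N\to\infty$.
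So $\beta(K_{k,N})$ and its upper bound both tend to $\frac{k}{2k-1}$.

In the presence of triangles, the exact value is hard to find.

\begin{theorem}\label{thm:hard}
Given a graph $G$ and a rational number $\alpha$, it is NP-hard to decide whether $\beta(G)\le\alpha$.
\end{theorem}

\begin{proof}
Let $F$ be a graph with $n$ vertices and $m\ge1$ edges.
Let $q$ be the maximum number of edges in a triangle-free subgraph of $F$.
Deciding whether $q$ is at least a given number $q_0$ is NP-complete~\cite{Yan81}.

Construct $B$ from a cycle of length $4n$ by replacing each vertex with an independent set of size $m$, and each edge with a complete bipartite graph.
Then $B$ is bipartite and $2m$-regular, and it has $4nm$ vertices.
A connected vertex-transitive graph has edge-connectivity equal to its degree~\cite[Section 3.3]{GR01}, so $B$ is $2m$-edge-connected.
Identify the vertices of $F$ with $n$ vertices of $B$ at pairwise distance at least four, and let $G$ be the union of $B$ and $F$.
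Every triangle of $G$ lies in $F$.

A non-empty proper subset $U$ of $V(B)$ spans at most $m|U|-m$ edges of $B$, and hence at most $m|U|$ edges of $G$.
On the whole vertex set, a largest triangle-free subgraph has $m|V(B)|+q$ edges.
Thus $\tau(G)=m+\frac{q}{4nm}$, and Theorem~\ref{thm:class} gives $\beta(G^+)=g(m+\frac{q}{4nm})$.
Since $g$ is strictly decreasing, $q\ge q_0$ if and only if $\beta(G^+)\le g(m+\frac{q_0}{4nm})$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how the graph limits population monotonic cost sharing in edge cover games.
For every graph, $\beta(G)=g(t)$ for some $t$ between $\tau(G)-1$ and $\tau(G)$.
In particular, the barrier of $\frac12$ can be beaten by a constant on a class of graphs if and only if their triangle-free subgraphs have bounded density.
By~\cite{MS01}, each of our schemes yields a group-strategyproof mechanism whose payments lie in the approximate core of the served coalition.

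Three questions remain.
First, when $\tau(G)<2$ we have proved that a $g(\tau(G))$-PMAS exists, but the polynomial-time algorithm of Theorem~\ref{thm:main} only guarantees $\frac35$.
Can the better ratio always be reached efficiently?
Second, all our upper bounds use only the weights $1$ and $2$.
Are these weights a worst case on every graph, as unit weights are on triangle-free graphs?
Third, what is the complexity of finding the best scheme for given weights, for example on bipartite graphs?

\end{document}
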